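# A Sharp Cubic Law for Delayed Communication in Federated Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated stochastic gradient Langevin dynamics (FSGLD) passes one Markov chain among clients, each of which makes $K$ updates before handing it on. The existing bound on its mean squared error (MSE) does not account for this delay. We prove a bound for every $K$, with a universal constant, that allows non-convex posteriors, discontinuous client gradients and discontinuous test functions. For a standard Gaussian posterior, full local batches and small steps, the worst-case MSE after $T$ steps of size $h$ is of exact order
$$\frac1{hT}+K^2h^2\sigma^4(1+\sigma^2)+h^2d\qquad(K\ge2),$$
where $\sigma$ measures the error of the likelihood surrogates. Local updates therefore create a bias that is cubic in $\sigma$. We show that reordering the clients cannot remove it. With poor surrogates, reshuffling and symmetric sweeps do no better in the worst case than independent selection. Round-robin selection is polynomially worse: after $R$ communication rounds its worst-case MSE is at least of order $R^{-1/2}$, against $R^{-2/3}$ for FSGLD.

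## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [Welling and Teh, 2011] approximates posterior expectations by averaging along a Markov chain driven by mini-batch gradients. When the data cannot leave the clients that hold them, the chain itself can travel [Ahn et al., 2014]. To save communication, each client then makes several updates in a row, which pulls the chain towards its own data. FSGLD, due to el Mekkaoui et al. [2021], reduces this pull with precomputed surrogates of all the clients' likelihoods.

The main theorem of that work is still the best guarantee for FSGLD that we know of. Its proof treats the gradient error as centred at every step, which requires a new client at every step. In addition, the surrogates enter explicitly only through a term that vanishes as $T\to\infty$. The theorem therefore does not say how long communication can be delayed, or how much better surrogates help. Later work on federated sampling concerns other algorithms, mostly with smooth and strongly convex client potentials (Section 5).

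We answer both questions with an upper bound and matching lower bounds. We show that i) the delay causes a bias of worst-case order $Kh\sigma^2\sqrt{1+\sigma^2}$, independently of the dimension and of the clients' smoothness; ii) the cubic part of this bias persists under every predetermined order of visits; and iii) visiting the clients in a fixed cycle can raise the bias to $\sqrt{Kh}\,\sigma^2$. The upper bound comes from a cancellation that holds when the order of visits is statistically reversible. The lower bounds come from surrogate errors that act as a ratchet: they average to zero at every point, yet switching between them transports the chain.

Section 2 recalls FSGLD and its known guarantee. Section 3 introduces the quantities that govern the delay, and Section 4 states our results. Sections 5 and 6 cover related work and conclusions. All proofs are in the appendices.

## 2 Background and notation

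The data are split into shards $\mathbf x_1,\dots,\mathbf x_S$ of sizes $N_1,\dots,N_S$. The posterior on $\mathbb R^d$ is
$$\pi(\theta)\propto p(\theta)\prod_sp(\mathbf x_s|\theta)=e^{-U(\theta)}.$$
It is the reversible law of the Langevin diffusion $dX_u=-\nabla U(X_u)\,du+\sqrt2\,dB_u$, whose generator is $\mathcal L=\Delta-\nabla U\cdot\nabla$ and whose semigroup is $P_u$. We estimate $\bar\phi=\pi(\phi)$ by $\hat\phi=T^{-1}\sum_{k=1}^T\phi(\theta_k)$. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.1 FSGLD

Let $q_s$ be a surrogate for $p(\mathbf x_s|\cdot)$, let $q=\prod_sq_s$, and let $f_1,\dots,f_S>0$ sum to one. At step $k$, the client $s=s_k$ draws a mini-batch $\mathbf x_s^{(m)}$ of size $m$ with replacement and sets
$$\theta_{k+1}=\theta_k+h\,\nabla\Big(\log p+\frac{N_s}{f_sm}\log p(\mathbf x_s^{(m)}|\cdot)+\log q-\frac1{f_s}\log q_s\Big)(\theta_k)+\sqrt{2h}\,\eta_k,$$
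with independent $\eta_k\sim\mathcal N(0,I_d)$. Our $h$ is half the step size of the original paper. Every $K$ steps the server draws a new client from $f$, so $T=KR$ steps take $R$ communication rounds.

Suppose that $\epsilon_s^2$ bounds the mean of $|\nabla\log p(x_i|\theta)-N_s^{-1}\nabla\log q_s(\theta)|^2$ over shard $s$, uniformly in $\theta$. Theorem 2 of el Mekkaoui et al. [2021] states that
$$\mathbb E(\hat\phi-\bar\phi)^2\le C_*\Big(\frac1{mT}\sum_s\frac{N_s^2\epsilon_s^2}{f_s}+\frac1{hT}+h^2\Big),\tag{1}$$
where $C_*$ is only known to be independent of $h$ and $T$. It assumes bounded likelihood gradients, Lipschitz $\log q_s$, control of three derivatives of the solution of the Poisson equation, and moment bounds on the chain.

## 3 Client drift and routing

Let $r_s=\log q_s-\log p(\mathbf x_s|\cdot)$ and $\rho_s=r_s/f_s-\sum_{s'}r_{s'}$. The update becomes
$$\theta_{k+1}=\theta_k-h\big(\nabla U(\theta_k)+\nabla\rho_{s_k}(\theta_k)+\zeta_k\big)+\sqrt{2h}\,\eta_k,\qquad\sum_sf_s\rho_s=0.\tag{2}$$
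The mini-batch noise $\zeta_k$ is centred given the past and the current client. The *client drift* $\nabla\rho_{s_k}(\theta_k)$ is centred at the first step of a round. At later steps it need not be, because $\theta_k$ already depends on the client.

### 3.1 Choice of routing

We call the sequence $(s_k)$ a *routing*, and consider two classes.

A routing is **reversible with block length $K$** if, for each block of $K$ steps, the server draws an itinerary $(s_0,\dots,s_{K-1})$ from a fixed law, independently of the past, such that each $s_k$ has law $f$ and each pair $(s_j,s_k)$ has the same law as $(s_k,s_j)$. FSGLD is the case of a constant itinerary. For uniform $f$, visiting all clients in a freshly shuffled order, for $K$ steps each, is reversible with block length $SK$.

A routing is **oblivious with $K$ local steps** if:

- its law does not depend on the model;
- it is independent of $\theta_0$, the mini-batch randomness and the Gaussian noise;
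- each *visit*, meaning a maximal stretch of steps at one client, lasts at least $K$ steps, and the expected number of visits is at least $R/2$.

For uniform $f$ and $S\ge2$, this class contains FSGLD, reshuffling, forward-and-backward sweeps, and the round-robin order $1,\dots,S,1,\dots,S,\dots$

## 4 Analysis

### 4.1 Convergence of FSGLD

**Assumption 1.** $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le L$. The initial state has a finite second moment, and $D=1+\mathrm{KL}(\mathrm{law}(\theta_0)\,\|\,\pi)$ is finite.

**Assumption 2.** Each $\rho_s$ is differentiable with $|\nabla\rho_s|\le\sigma$. Given the past and the itinerary, $\mathbb E|\zeta_k|^4\le\nu^4$.

**Assumption 3.** The test function $\phi$ is $\pi$-integrable, and
$$|\phi(x)-\phi(y)|\le G\big(\sqrt L+L|x-y|\big),\qquad\int_0^\infty\mathrm{Lip}(P_u\phi)\,du\le G.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $h(Ld+\nu^4/L)\le c$. For all $K,R\ge1$ and $T=KR$, FSGLD satisfies*
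$$\mathbb E(\hat\phi-\bar\phi)^2\le CG^2\Big(\frac D{hT}+(L+\sigma^2)K^2h^2\sigma^4+(L+K\sigma^2)h^2\nu^4+L^3h^2d\Big).$$
*The same bound holds for every reversible routing with block length $K$.*

There is no restriction on $K$. With exact surrogates, $\sigma=0$ and the delay has no cost. This agrees with the Gaussian experiment of el Mekkaoui et al. [2021], where performance did not depend on $K$.

**Remark 1 (Relation to the $\epsilon_s$).** Jensen's inequality gives $|\nabla r_s|\le N_s\epsilon_s$, so we may take $\sigma=2\max_sN_s\epsilon_s/f_s$. For the choice $f_s\propto N_s\epsilon_s$, which minimizes the sum in (1), this gives $\sigma^2=4\sum_sN_s^2\epsilon_s^2/f_s$. We may also take $\nu=Cm^{-1/2}\max_sN_s\tilde\epsilon_s/f_s$, where $\tilde\epsilon_s\le N_s^{1/4}\epsilon_s$ is defined like $\epsilon_s$ with fourth powers. The hypotheses of (1) thus imply Assumption 2. Larger mini-batches reduce $\nu$ but leave $\sigma$ unchanged.

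**Remark 2 (Checking Assumption 3).** The integral condition is the usual way to bound one derivative of the Poisson solution. Suppose that $\mathrm{Lip}(P_ug)\le Me^{-\kappa u}\mathrm{Lip}(g)$ for all $g$, with $\kappa\le L$, and that $|\phi(x)-\phi(y)|\le A+B|x-y|$. Splitting the integral at $u=1/L$ and using fact (F2) of Appendix A gives $G=CM(A\sqrt L+B)/\kappa$. Posterior means and posterior probabilities are both covered.

This contraction holds with $M=1$ if $U$ is $\kappa$-strongly convex. It holds for some $M,\kappa$ whenever
$$\liminf_{|x-y|\to\infty}\frac{(x-y)\cdot(\nabla U(x)-\nabla U(y))}{|x-y|^2}>0$$
[Eberle, 2016]. Under Assumption 1, this includes every model with a Gaussian prior and bounded likelihood gradients.

**Corollary 1.** *Let $\sigma,\delta>0$. With $Kh=\delta/(G\sigma^2\sqrt{L+\sigma^2})$ and $K$ large enough, FSGLD has MSE at most $C\delta^2$ after*
$$R=\big\lceil DG^3\sigma^2\sqrt{L+\sigma^2}\,/\,\delta^3\big\rceil$$
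*communication rounds.*

Indeed, each of the first two terms of Theorem 1 is at most $C\delta^2$, and the others vanish as $K\to\infty$ with $Kh$ fixed. The dimension affects the number of rounds only through $D$, $G$, $L$ and $\sigma$.

### 4.2 Lower bounds for all routings

Consider the problems with $f_s=1/S$, posterior $\mathcal N(0,I_d)$ and $\theta_0\sim\pi$ that satisfy our assumptions with $L=G=D=1$ and given $\sigma,\nu$. Let $\mathrm{MSE}^*$ be the supremum of the MSE over these problems.

**Theorem 2.** *Let $S\ge C$ be even, $K\ge2$ and $T=KR$. Suppose that $Kh(1+\sigma^2)+h\nu^2\le c$ and $hT\ge C$.*

*(a) FSGLD satisfies*
$$\mathrm{MSE}^*\ge c\Big(\frac1{hT}+(1+\sigma^2)K^2h^2\sigma^4+h^2\nu^4+h^2d\Big).$$

*(b) If $\sigma\ge C$, the same bound holds for every oblivious routing with $K$ local steps.*

*(c) If $\sigma\ge C$, round-robin routing satisfies $\mathrm{MSE}^*\ge c\,\big(1/(hT)+Kh\sigma^4\big)$.*

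Part (a) matches every term of Theorem 1 except the mixed term $K\sigma^2h^2\nu^4$. That term is dominated by the others when $\nu^2\le1+\sqrt K\sigma^2$, and in particular for full local batches.

In terms of communication, (a) gives $\mathrm{MSE}^*\ge c\,(\sigma^2\sqrt{1+\sigma^2}/R)^{2/3}$. So no tuning in the stated range improves on Corollary 1, and for $\sigma\ge C$ no oblivious routing does either. Part (c) gives $\mathrm{MSE}^*\ge c\,\sigma^2R^{-1/2}$.

**Remark 3 (The second local step).** When $K=1$, the client drift can be counted as mini-batch noise. Theorem 1 then applies with $(\sigma,\nu)$ replaced by $(0,\sigma+\nu)$. For small $h$ this gives a bias quadratic in $\sigma$. The cubic bias therefore appears exactly when a client makes two or more consecutive updates.

## 5 Related work

**Error bounds for serial SG-MCMC.** The analysis of time averages through the Poisson equation is due to Mattingly et al. [2010], Chen et al. [2015] and Vollmer et al. [2016]. Lu et al. [2025] and Ye et al. [2026] obtain MSE bounds for higher-order integrators. The latter improve the order of the discretization term, assuming seven derivatives of $U$ and with dimension-dependent constants. Building on Pedrotti and Whalley [2026], Paulin and Whalley [2026] prove a first-order Wasserstein bias for SGLD with strongly convex $U$ and Lipschitz gradient noise. In that setting their dependence on the condition number is better than ours. These works do not treat a client that keeps the chain for several steps.

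**Federated sampling.** Deng et al. [2024], Plassier et al. [2023] and Liang et al. [2026] average parallel chains and assume smooth, strongly convex client potentials. The last of these obtains one $\delta$-accurate sample in $\tilde O((d/\delta^2)^{1/3})$ rounds, each involving all clients. This is not directly comparable with Corollary 1, which counts single-client rounds for estimating an expectation. Samplers with accept-reject steps, such as that of Chen et al. [2026], lie outside the scope of Theorem 2.

**Switching and reshuffling.** Jin et al. [2024] study a diffusion whose potential switches at random times, and bound its stationary bias by a fractional power of the holding time. For smooth components, reshuffling [Shaw and Whalley, 2025] and symmetric sweeps [Paulin et al., 2025] reduce the bias of stochastic gradient samplers. Theorem 2(b) shows that for FSGLD no such gain follows from a bound on the surrogate error alone.

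**Origins of the techniques.** Combining path-space entropy with Feynman–Kac bounds follows Dupuis et al. [2016] and Birrell and Rey-Bellet [2020]. That centred gradient noise costs entropy only at second order was exploited by Das et al. [2023]. Fourth-moment versions appear in Paulin and Whalley [2026] and arXiv:2612.48437. Forward and backward martingales are due to Lyons and Zheng [1988]. Our lower bounds use discrete versions of the flashing and travelling ratchets of statistical physics, reviewed by Reimann [2002].

## 6 Conclusion

We determined the worst-case cost of delayed communication in FSGLD. For a standard Gaussian posterior and small $\delta$, an MSE of $\delta^2$ takes on the order of $\sigma^2\sqrt{1+\sigma^2}/\delta^3$ rounds. With poor surrogates, independent client selection is optimal among oblivious routings up to a constant, while round-robin selection loses in the exponent.

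Some limits remain. Assumptions 1 and 3 replace the regularity conditions behind (1), and neither set formally contains the other. Like (1), our bound needs uniformly bounded surrogate errors, which excludes Gaussian surrogates with the wrong curvature. The lower bounds cover short rounds and use errors that oscillate on the scale $\sqrt{Kh}$, so smoother problems may still benefit from reshuffling. We have not shown that the mixed term or the dependence on conditioning is sharp.

## Appendix A. Background on the Langevin diffusion

**Normalization.** Replace $\theta$ by $\sqrt L\,\theta$ and $\phi$ by $(\phi-\bar\phi)/(G\sqrt L)$. This turns $(h,\sigma^2,\nu^2)$ into $(Lh,\sigma^2/L,\nu^2/L)$. We may therefore assume
$$L=G=1,\qquad\bar\phi=0,\qquad h(d+\nu^4)\le c.$$
The function $\inf_y\{\phi(y)+|x-y|\}$ is 1-Lipschitz and within 1 of $\phi$. So $\phi$ is a 1-Lipschitz function plus a function bounded by 1.

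**Notation.** Write $t=hT$, $\tau=Kh$ and $\underline u=h\lfloor u/h\rfloor$. We interpolate the chain by
$$dX_u=-\big(\nabla U(\theta_k)+\nabla\rho_{s_k}(\theta_k)+\zeta_k\big)du+\sqrt2\,dW_u,\qquad kh\le u<(k+1)h,$$
so that $X_{kh}=\theta_k$. Inside time integrals, $k$ means $\lfloor u/h\rfloor$. The law of this path on $[0,t]$ is $\mathbb P$, and $\mathbb E$ is expectation for the algorithm. The *Euler chain* is the same process with $\rho_s=0$ and $\zeta_k=0$. We write $E_\mu$ for the diffusion started from $\mu$, and $\mathbb Q$ for its law on $[0,t]$ when started from $\pi$.

The letter $\mu$ always denotes a probability measure $\gamma^2\pi$ with $\gamma\in H^1(\pi)$. We set
$$I(\mu)=\pi(|\nabla\gamma|^2),\qquad N(\mu)=\sqrt{1+I(\mu)}.$$
To bound the integral of a nonnegative function in terms of $I(\mu)$, it suffices to treat $\gamma\in C_c^\infty$, by density and Fatou's lemma.

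**Standard facts.** For (F1) and (F2), see Bakry et al. [2014, Chapters 3–5].

**(F1)** $E_\pi|g(X_u)-g(X_0)|^2\le2u\,\pi(|\nabla g|^2)$ for $g\in H^1(\pi)$.

**(F2)** $|\nabla P_ug|\le e^uP_u|\nabla g|$. For $u\le1$, we have $\mathrm{Lip}(P_ug)\le C\|g\|_\infty/\sqrt u$, and 1-Lipschitz functions are sub-Gaussian under $P_u(x,\cdot)$ with variance proxy $Cu$.

**(F3)** $\mathbb EY\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb Qe^Y$. In particular, if $\mathbb Q(|Y|>\alpha+y)\le4e^{-y^2/v}$ for all $y\ge0$, then $\mathbb EY^2\le2\alpha^2+Cv(1+\mathrm{KL}(\mathbb P\|\mathbb Q))$. The same holds for any pair of laws.

**(F4)** Let $dX=(b_u(X)+e_u)du+\sqrt2\,dW$, where $e$ is square integrable and may depend on additional randomness. Suppose the equation with $e=0$ is well posed. The KL divergence of the first path law from the second is at most that of the initial laws plus
$$\frac14\int\mathbb E\big|\mathbb E[e_u\mid X_{[0,u]}]\big|^2du.$$
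This is Girsanov's theorem with the innovation representation [Liptser and Shiryaev, 2001, Chapter 7].

**(F5)** For laws $P,Q$, we have $|Pg-Qg|^2\le2\,\mathrm{KL}(P\|Q)\,(P|g|^2+Q|g|^2)$. This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.

**(F6)** Let $g\in W^{2,p}_{\rm loc}$ for all finite $p$. Along the stationary diffusion, Itô's formula [Krylov, 1980, Section 2.10] gives
$$M:=g(X_w)-g(X_0)-\int_0^w\mathcal Lg(X_u)du=\sqrt2\int_0^w\nabla g(X_u)\cdot dB_u.$$
If $\hat M$ is the same functional of the reversed path, then $M+\hat M=-2\int_0^w\mathcal Lg(X_u)du$.

Applying (F2) to $\gamma^2$, and integrating $\pi(\gamma^2|\nabla U|^2)$ by parts, gives
$$N(\mu P_u)\le eN(\mu)\quad(u\le1),\qquad\mu(|\nabla U|^2)\le2d+4I(\mu).\tag{3}$$

## Appendix B. Auxiliary lemmas

Let $\psi_u=\int_0^uP_v\phi\,dv$. The function $\mathcal L\psi_u=P_u\phi-\phi$ is locally bounded. By elliptic regularity, $\psi_u\in W^{2,p}_{\rm loc}$ for all finite $p$, locally uniformly in $u$. Assumption 3 gives $|\nabla\psi_u|\le1$.

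**Lemma 1.** *For $|u-v|\le1$, we have $\|\nabla\psi_u-\nabla\psi_v\|_\infty\le C\sqrt{|u-v|}$. For every $u$, $w$ and $\mu$, the field $z=\nabla\psi_u$ satisfies*
$$\mu\big((\mathcal L\psi_u)^2\big)\le CN(\mu)^2,\qquad E_\mu|z(X_w)-z(X_0)|^2\le CwN(\mu)^2.$$

*Proof.* By (F2), $\mathrm{Lip}(P_v\phi)\le C/\sqrt v$ for $v\le1$. For $v\ge1$,
$$\mathrm{Lip}(P_v\phi)\le e\int_{v-1}^v\mathrm{Lip}(P_{v'}\phi)\,dv'\le e.$$
Integrating proves the first claim. The last bound and (F2) also show that $F=\mathcal L\psi_u$ equals $F_1+F_2$, with $|F_1|\le C$ and $\mathrm{Lip}(F_2)\le C$.

Let $\gamma\in C_c^\infty$. Then
$$\mu(FF_2)=-\pi\big(z\cdot\nabla(\gamma^2F_2)\big)\le C+2\sqrt{I(\mu)\,\mu(F_2^2)}.$$
Hence $\mu(F^2)\le CN(\mu)(1+\sqrt{\mu(F^2)})$, which gives the second claim.

The integrated Bochner identity reads
$$Y:=\mu(\|\nabla z\|_{\rm F}^2)=\mu(F^2-z^\top\nabla^2U\,z)+2\pi\big(\gamma\nabla\gamma\cdot(Fz-(\nabla z)z)\big).$$
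It involves only two derivatives of $\psi_u$, so it holds in $W^{2,2}_{\rm loc}$ by mollification. It implies $Y\le CN(\mu)^2+2\sqrt{I(\mu)Y}$, and so $Y\le CN(\mu)^2$. Finally,
$$\gamma(X_0)\big(z(X_w)-z(X_0)\big)=\big[(\gamma z)(X_w)-(\gamma z)(X_0)\big]-z(X_w)\big[\gamma(X_w)-\gamma(X_0)\big].$$
Applying (F1) to both brackets proves the third claim. ∎

Let $\mathcal R_r$ contain all randomness used before block $r$. Let $\mathcal G_k$ contain all randomness used before step $k$, together with the current itinerary. For a time $u$ in step $k$ of block $r$, define
$$\hat\zeta_u=\mathbb E[\zeta_k\mid\mathcal G_k,X_{[0,u]}],\qquad\hat\rho_u=\mathbb E[\nabla\rho_{s_k}(\theta_k)\mid\mathcal R_r,X_{[0,u]}].$$
Also set
$$J=D/t+\min(\sigma^2,\tau\sigma^4)+h\nu^4+hd.$$

**Lemma 2.** *We have*
$$\mathbb E[|\hat\zeta_u|^2\mid\mathcal G_k]\le Ch\nu^4,\qquad\mathbb E[|\hat\rho_u|^2\mid\mathcal R_r]\le C\big(\min(\sigma^2,\tau\sigma^4)+h\nu^4\big).\tag{4}$$
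*Moreover, $1+\mathrm{KL}(\mathbb P\|\mathbb Q)\le CtJ$, and $\Gamma:=T^{-1}\sum_{k<T}\mathbb E|\nabla U(\theta_k)|^2\le C(d+J)$.*

*Proof.* Condition on $\mathcal G_k$. Let $P^\zeta$ be the law of the path on $[kh,u]$ given $\zeta_k=\zeta$, and let $\zeta'$ be an independent copy of $\zeta$. Then $\mathrm{KL}(P^\zeta\|P^{\zeta'})\le h|\zeta-\zeta'|^2/4$. Since $\zeta$ is centred, (F5) and Cauchy–Schwarz give
$$\mathbb E|\hat\zeta_u|^2=\mathbb E\big[\zeta\cdot(P^\zeta\hat\zeta_u-P^{\zeta'}\hat\zeta_u)\big]\le C\sqrt h\,\nu^2\big(\mathbb E|\hat\zeta_u|^2\big)^{1/2}.$$
This proves the first bound.

Now condition on $\mathcal R_r$. For each $x$, the vector $\nabla\rho_{s_k}(x)$ has mean zero under the prior law of the itinerary. By Pinsker's inequality, $|\hat\rho_u|^2$ is at most $2\sigma^2$ times the KL divergence of the itinerary's law given the path from its prior law.

The mean of this divergence is the mutual information between itinerary and path. It is at most the mean divergence of the path law given the itinerary from any fixed law. Taking that law to be the Euler chain, (F4) bounds it by $C\tau(\sigma^2+h\nu^4)$. This proves the second bound when $\tau\sigma^2\le1$. Otherwise use $|\hat\rho_u|\le\sigma$.

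Next let $\Xi=t^{-1}\int_0^t\mathbb E|X_u-X_{\underline u}|^2du$. We have $h^2(\sigma^2+\nu^2)\le CJ$, because $h^2x^2\le\min(x^2,hx^4+h^3)$. Hence
$$\Xi\le C\big(hd+h^2(\Gamma+\sigma^2+\nu^2)\big)\le C(J+h^2\Gamma).$$
By (F4), (4) and conditional Jensen,
$$1+\mathrm{KL}(\mathbb P\|\mathbb Q)\le Ct(J+h^2\Gamma).\tag{5}$$

Apply (F6) with $g=U$ and $w=t$. The variable $\exp(M/2-\frac14\int|\nabla U|^2)$ has $\mathbb Q$-mean at most one, and so does its reversal. So does their geometric mean, which is $\exp\int(\frac14|\nabla U|^2-\frac12\Delta U)$. By (F3),
$$\int_0^t\mathbb E|\nabla U(X_u)|^2du\le2dt+4\,\mathrm{KL}(\mathbb P\|\mathbb Q).$$
Therefore
$$\Gamma\le4d+8\,\mathrm{KL}(\mathbb P\|\mathbb Q)/t+2\Xi\le C(d+J+h^2\Gamma).$$
Since $\Gamma$ is finite and $h\le c$, the last term can be absorbed. Substituting the result in (5) finishes the proof. ∎

The next lemma transfers estimates from the diffusion to the algorithm.

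**Lemma 3.**

*(a) If $|V_r|\le b/\sqrt\tau$ and $|\mu(V_r)|\le bN(\mu)$ for all $r$ and $\mu$, then*
$$\mathbb E\Big(\frac1R\sum_{r<R}V_r(X_{r\tau})\Big)^2\le Cb^2(1+J).$$

*(b) If each $z_k$ is one of the fields $\nabla\psi_v$, and $0\le u\le h$, then*
$$\frac1T\sum_{k<T}\mathbb E|z_k(X_{kh+u})-z_k(X_{kh})|^2\le Ch(1+J).$$

*(c) Let $g$ be $\phi$ or $\nabla U$. Let the measurable functions $e_k$ take values in the same space as $g$, with $|e_k|\le1$. For $0\le u\le v\le h$,*
$$\mathbb E\Big(\frac1T\sum_{k<T}e_k(X_{kh+(u+v)/2})\cdot\big(g(X_{kh+v})-g(X_{kh+u})\big)\Big)^2\le ChJ.$$

*Proof.* For bounded positive functions $F_i$ and any $a>0$, we claim that
$$E_\pi\prod_{i<n}F_i(X_{ia})\le\prod_{i<n}\|P_{a/2}F_iP_{a/2}\|_{L^2(\pi)\to L^2(\pi)}\le\prod_{i<n}\sup_\mu\frac{\mu(F_i)}{1+aI(\mu)}.\tag{6}$$
The first inequality follows from the Markov property. For the second, let $\|g\|_2=1$ and write $P_{a/2}g=\alpha\gamma$ with $\|\gamma\|_2=1$. The quadratic form of the $i$th operator at $g$ is $\alpha^2\mu(F_i)$. The spectral theorem and $e^x\ge1+x$ give $\alpha^2(1+aI(\mu))\le1$.

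(a) Let $\ell\ge0$ and $\lambda=\ell\sqrt\tau/b$. By Hoeffding's lemma and the two hypotheses,
$$\log\mu(e^{\pm\lambda V_r})\le\lambda b+\ell\min\big(1,\sqrt{\tau I(\mu)}\big)+\ell^2/2\le\lambda b+\ell^2+\log(1+\tau I(\mu)).$$
By (6) and a Chernoff bound, the average exceeds $b+y$ in absolute value with $\mathbb Q$-probability at most $2e^{-ty^2/(4b^2)}$. Now apply (F3) and Lemma 2.

(b) Let $Y_k\in[0,4]$ be the $k$th squared increment. For $0<\lambda\le1$, under $\mathbb Q$, the conditional mean of $e^{2\lambda Y_k}$ given the path up to time $kh$ is at most $F_k(X_{kh})$, where
$$F_k(x)=1+C\lambda\,E_x|z_k(X_u)-z_k(x)|^2.$$
By Lemma 1, a small universal $\lambda$ gives $\mu(F_k)\le(1+h)(1+hI(\mu))$. The product $\prod_ke^{2\lambda Y_k}/F_k(X_{kh})$ has $\mathbb Q$-mean at most one. Cauchy–Schwarz and (6) then give $\mathbb Qe^{\lambda\sum_kY_k}\le e^{t/2}$. Apply (F3) and Lemma 2.

(c) Add and subtract $P_{(v-u)/2}g(X_{kh+(u+v)/2})$ in each increment. Under $\mathbb Q$, the sum splits into a sum of forward martingale differences and, by reversibility, a sum of backward martingale differences. By (F2), each difference is conditionally sub-Gaussian with variance proxy $C$. The average therefore has tails at most $4e^{-cTy^2}$. Apply (F3) and Lemma 2. ∎

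## Appendix C. Cancellation of the client drift

Lemma 2 suggests a mean client drift of order $\sqrt\tau\sigma^2$. The next lemma shows that, for reversible routings, this leading part cancels when integrated against a regular law.

**Lemma 4.** *Let $\tau\sigma^2\le1$, $0\le k<K$, and $z=\nabla\psi_v$ for some $v$. For a block started at $x$, put $V(x)=\mathbb E[\nabla\rho_{s_k}(\theta_k)\cdot z(\theta_k)]$. Then $V=V'+V''$, where*
$$|V''|\le C\big(\tau\sigma^3+\sqrt{\tau h}\,\sigma\nu^2\big),\qquad|V'|\le\sqrt\tau\,\sigma^2,\qquad|\mu(V')|\le C\tau\sigma^2N(\mu).$$

*Proof.* **Step 1: expansion.** Fix the itinerary, and put $g=\nabla\rho_{s_k}(X_{kh})\cdot z(X_{kh})$, so that $|g|\le\sigma$. By (F4), (4) and Pinsker's inequality, deleting the mini-batch noise changes the mean of $g$ by at most $C\sigma\sqrt{\tau h}\,\nu^2$.

Relative to the Euler chain, the resulting process has density $\exp(-A-\frac12\langle A\rangle)$, where
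$$A=\frac12\sum_{j<k}\nabla\rho_{s_j}(X_{jh})\cdot\big(X_{(j+1)h}-X_{jh}+h\nabla U(X_{jh})\big).$$
Under the Euler chain, $A$ is a stochastic integral with quadratic variation $\langle A\rangle\le\tau\sigma^2/2$. By Itô's isometry, the density is within $C\tau\sigma^2$ of $1-A$ in $L^2$.

Now average over the itinerary. The term $1$ contributes zero, because $\sum_sf_s\nabla\rho_s=0$. Let $V'(x)$ be the mean of $-Ag$ under the Euler chain started at $x$, with an independent itinerary. The first two claims follow. If $\tau\ge1$, the second claim implies the third, so assume $\tau<1$.

**Step 2: passage to the diffusion.** Put $\Delta(x)^2=\int_0^\tau E_x|X_u-X_{\underline u}|^2du$. By (F4), the divergence of the diffusion from the Euler chain, both started at $x$, is at most $\Delta(x)^2/4$. Under the diffusion, $A$ is within $\sigma\sqrt\tau\Delta(x)$ in $L^2$ of
$$\tilde A=\frac1{\sqrt2}\sum_{j<k}\nabla\rho_{s_j}(X_{jh})\cdot(B_{(j+1)h}-B_{jh}).$$
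Hence $|V'(x)+E_x[\tilde Ag]|\le C\sigma^2\sqrt\tau\,\Delta(x)$, where expectations now include the itinerary. This follows from (F5) if $\Delta(x)\le1$, and from bounding the two terms separately otherwise. By (3) and $hd\le1$, we have $\mu(\Delta^2)\le C\tau N(\mu)^2$.

By Lemma 1, replacing $z(X_{kh})$ by $z(X_0)$ in $g$ changes $E_\mu[\tilde Ag]$ by at most $C\tau\sigma^2N(\mu)$. It remains to bound
$$\sum_{j<k}E_\mu\Big[\big(\nabla\rho_{s_j}(X_{jh})\cdot(B_{(j+1)h}-B_{jh})\big)\big(\nabla\rho_{s_k}(X_{kh})\cdot z(X_0)\big)\Big].\tag{7}$$

**Step 3: the client drift is a gradient.** Let $\ell:[0,w]\to[0,1]$ be Lipschitz, with $\ell(0)=0$ and $\ell(w)=1$. Differentiating Girsanov's formula for the shift $X_u\mapsto X_u+\varepsilon\ell(u)e$ gives, for $F\in C_b^1$, the integration by parts formula
$$\sqrt2\,E_y[e\cdot\nabla F(X_w)]=E_y\Big[F(X_w)\int_0^w\big(\ell'(u)e+\ell(u)\nabla^2U(X_u)e\big)\cdot dB_u\Big]$$
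[see Wang, 2014].

Let $\rho$ be a mollified $\sigma$-Lipschitz function, and let $h\le w\le1$. Apply the formula to $F=e'\cdot\nabla\rho$ in direction $e$, with $\ell(u)=\min(u/h,1)$. Apply it again to $F=e\cdot\nabla\rho$ in direction $e'$, with $\ell(u)=u/w$. The left-hand sides agree because $\nabla^2\rho$ is symmetric. Thus
$$\Big|E_y\big[(e\cdot B_h)(e'\cdot\nabla\rho(X_w))\big]-\frac hwE_y\big[(e'\cdot B_w)(e\cdot\nabla\rho(X_w))\big]\Big|\le2h\sigma|e||e'|.$$
Since $X_w$ has a density, this extends to every $\sigma$-Lipschitz $\rho$ by dominated convergence.

Use this bound in (7), conditionally on the itinerary and the path up to time $jh$. Take $e=\nabla\rho_{s_j}(X_{jh})$, $e'=z(X_0)$ and $w=w_j=(k-j)h$. Up to an error of $2\tau\sigma^2$, (7) equals
$$\sum_{j<k}\frac h{w_j}E_\mu\big[c_j(X_{jh},X_{kh})\,z(X_0)\cdot(B_{kh}-B_{jh})\big],\qquad c_j(x,y)=\mathbb E[\nabla\rho_{s_j}(x)\cdot\nabla\rho_{s_k}(y)].$$
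Next replace $z(X_0)\cdot(B_{kh}-B_{jh})$ by $\int_{jh}^{kh}z(X_u)\cdot dB_u$. By Itô's isometry and Lemma 1, the total error is at most
$$C\sigma^2N(\mu)\sum_{j<k}h\sqrt{\tau/w_j}\le C\tau\sigma^2N(\mu).$$

**Step 4: the routing is reversible.** Reversibility of the routing gives $c_j(x,y)=c_j(y,x)$. Fix $j$, write $w=w_j$, and write $\mu P_{jh}=\gamma^2\pi$ with $\gamma\ge0$. Let $M$ be as in (F6) for $\psi_v$. Abbreviate $\gamma_u=\gamma(X_u)$ and $c_j=c_j(X_0,X_w)$. By the Markov property, $\sqrt2$ times the $j$th expectation is
$$E_\pi[\gamma_0^2c_jM]=E_\pi[\gamma_0(\gamma_0-\gamma_w)c_jM]+E_\pi[\gamma_0\gamma_wc_jM].$$
The first term is at most $Cw\sigma^2N(\mu)$ in absolute value, by Cauchy–Schwarz, $E_\pi[\gamma_0^2M^2]\le2w$, (F1) and (3).

In the second term, the factor $\gamma_0\gamma_wc_j$ is invariant under time reversal. We may therefore replace $M$ by $(M+\hat M)/2=-\int_0^w\mathcal L\psi_v(X_u)du$. By Cauchy–Schwarz, Lemma 1 and (3), the absolute value of this term is at most
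$$\sigma^2\int_0^w\Big(\mu P_{jh+u}\big((\mathcal L\psi_v)^2\big)\Big)^{1/2}du\le Cw\sigma^2N(\mu).$$
Multiplying by $h/w_j$ and summing over $j$ completes the proof. ∎

## Appendix D. Proof of Theorem 1: Convergence of FSGLD

We must show that $\mathbb E\hat\phi^2\le C\mathcal B$, where
$$\mathcal B=D/t+(1+\sigma^2)\tau^2\sigma^4+(1+K\sigma^2)h^2\nu^4+h^2d.$$
The definition of $J$ and the step-size condition give
$$hJ+h^2(d+\nu^4)(1+J)\le C\mathcal B,\qquad\tau^2\sigma^4(1+J)\le C\mathcal B\quad\text{if }\tau\sigma^2\le1.\tag{8}$$

Put $Z_u=\nabla\psi_{t-u}(X_u)$ and $\Omega=t^{-1}\int_0^t|Z_u-Z_{\underline u}|^2du$. Then $|Z_u|\le1$ and $\Omega\le4$. Lemmas 1 and 3(b) give
$$\mathbb E\Omega\le Ch(1+J).\tag{9}$$

We have $(\partial_u+\mathcal L)\psi_{t-u}=-\phi$ and $\psi_0=0$. Itô's formula for Sobolev functions yields
$$\frac1t\int_0^t\phi(X_u)du=\frac{\psi_t(\theta_0)}t+\frac{\sqrt2}t\int_0^tZ_u\cdot dW_u-Y_1-Y_2-Y_3,$$
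where
$$Y_1=\frac1t\int_0^t\big(\nabla U(X_{\underline u})-\nabla U(X_u)\big)\cdot Z_u\,du,$$
$$Y_2=\frac1t\int_0^t\zeta_k\cdot Z_u\,du,\qquad Y_3=\frac1t\int_0^t\nabla\rho_{s_k}(\theta_k)\cdot Z_u\,du.$$
Apply Lemma 3(c) with $g=\phi$ and $v=h$, and average over $u$. This shows that the left-hand side differs from $\hat\phi$ by at most $ChJ$ in mean square. The stochastic integral contributes at most $2/t$. Four terms remain.

**Initial state.** By (F6) with $g=\psi_v$ and Cauchy–Schwarz, for all real $\lambda$,
$$\mathbb Q\exp\Big(\lambda\int_0^t(\phi-P_v\phi)(X_u)du\Big)\le e^{\lambda^2t}.$$
By ergodicity, $P_v\phi\to0$ in $L^1(\pi)$ as $v\to\infty$. Fatou's lemma, followed by Jensen's inequality conditionally on $X_0$, gives $\pi(e^{\lambda\psi_t})\le e^{\lambda^2t}$. Applying (F3) to the initial laws yields $\mathbb E\psi_t(\theta_0)^2/t^2\le CD/t$.

**Discretization.** Let $u'=(u+\underline u)/2$. If $Z_u$ is replaced by $Z_{u'}$ in $Y_1$, Lemma 3(c) with $g=\nabla U$ bounds the second moment by $ChJ$. The error from this replacement is at most
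$$\frac1t\int_0^t\Big(h\,|\nabla U(\theta_k)+\nabla\rho_{s_k}(\theta_k)+\zeta_k|+\sqrt2\,|W_u-W_{\underline u}|\Big)|Z_u-Z_{u'}|\,du.$$
The first part has second moment at most $Ch^2(\Gamma+\sigma^2+\nu^2)\le C\mathcal B$, by Lemma 2.

The square of the second part is at most $C\Upsilon\Omega$, where $\Upsilon=t^{-1}\int_0^t|W_u-W_{\underline u}|^2du$. The variable $\Upsilon$ has mean $hd/2$ and variance at most $Ch^2d/T$. Hence
$$\mathbb E(\Upsilon-hd)_+\le\frac{\mathrm{Var}(\Upsilon)}{2hd}\le\frac{Ch}T.$$
By (8) and (9), $\mathbb E[\Upsilon\Omega]\le hd\,\mathbb E\Omega+Ch/T\le C\mathcal B$.

**Mini-batches.** Write $Y_2=T^{-1}\sum_kF_k$, where $F_k=h^{-1}\int_{kh}^{(k+1)h}\zeta_k\cdot Z_u\,du$. The martingale differences $F_k-\mathbb E[F_k\mid\mathcal G_k]$ contribute at most $\nu^2/T\le C/t$. Since $\zeta_k$ is centred,
$$\mathbb E[F_k\mid\mathcal G_k]=\frac1h\int_{kh}^{(k+1)h}\mathbb E\big[\hat\zeta_u\cdot(Z_u-Z_{kh})\mid\mathcal G_k\big]du.$$
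By Cauchy–Schwarz and (4), the average of these conditional means has second moment at most $Ch\nu^4\,\mathbb E\Omega\le C\mathcal B$.

**Client drift.** If $\tau\sigma^2>1$, then $Y_3^2\le\sigma^2\le\tau^2\sigma^6$. Otherwise, write $Y_3$ as an average of $R$ block averages, each bounded by $\sigma$. Their deviations from their conditional means given $\mathcal R_r$ are martingale differences, and contribute at most $\sigma^2/R\le1/t$.

In the conditional means, split $Z_u=(Z_u-Z_{\underline u})+Z_{\underline u}$. For the first part, we may replace $\nabla\rho_{s_k}(\theta_k)$ by $\hat\rho_u$. By (4), (8) and (9), this part contributes at most $C(\tau\sigma^4+h\nu^4)\,\mathbb E\Omega\le C\mathcal B$.

The second part is $R^{-1}\sum_rV_r(X_{r\tau})$, where each $V_r$ is an average of $K$ functions of the type in Lemma 4. The components $V''$ contribute at most $C(\tau^2\sigma^6+Kh^2\sigma^2\nu^4)$. By Lemma 3(a) with $b=C\tau\sigma^2$, the components $V'$ contribute at most $C\tau^2\sigma^4(1+J)$. Both are at most $C\mathcal B$, by (8). ∎

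## Appendix E. Proof of Theorem 2: Lower bounds

It suffices to give one problem for each term. Take the prior $\mathcal N(0,2I_d)$, the likelihood $\mathcal N(x\mid\theta,4SI_d)$ and $m=1$. Give each client the two observations $\pm2\nu'e_1$, with $\nu'\in\{0,\nu\}$. The posterior is $\mathcal N(0,I_d)$, and $\zeta_k=\pm\nu'e_1$.

Any family $(\rho_s)$ with $\sum_s\rho_s=0$ is realized by the surrogates $q_s=p(\mathbf x_s|\cdot)e^{\rho_s/S}$. All test functions below are 1-Lipschitz, so $G=1$. We take $\nu'=0$ unless stated otherwise.

### E.1 The variance and the quadratic biases

Let $\rho_s=0$, so that the routing is irrelevant. Then $\theta_k\sim\mathcal N(0,v_kI_d)$, with
$$v_k=1+\frac h{2-h}\big(1-(1-h)^{2k}\big).$$
If $\phi$ is the first coordinate, its covariance between steps $j$ and $k$ is at least $(1-h)^{|j-k|}$. This gives $\mathrm{Var}(\hat\phi)\ge c/(hT)$. If $\phi(\theta)=|\theta|$, the bias is $\pi(\phi)\,T^{-1}\sum_k(\sqrt{v_k}-1)\ge ch\sqrt d$.

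From now on only the first coordinate matters, so we take $d=1$. Let $\rho_s(\theta)=\pm\sigma\theta$, with each sign at half of the clients, and let $\phi=\cos$. Under FSGLD, $\theta_k$ is an $\mathcal N(0,v_k)$ variable plus an independent sum $\sum_r\pm w_{k,r}$. The signs are independent across rounds, and $0\le w_{k,r}\le\tau\sigma\le1$. Therefore
$$\mathbb E\cos\theta_k=e^{-v_k/2}\prod_r\cos w_{k,r}\le\bar\phi\,\exp\Big(-\frac12\sum_rw_{k,r}^2\Big).$$
For $kh\ge1$, the last $\lceil1/h\rceil$ steps contribute total weight at least $c\sigma$, spread over at most $C/\tau$ rounds. So $\sum_rw_{k,r}^2\ge c\tau\sigma^2$, and the bias has magnitude at least $c\tau\sigma^2$.

With $\rho_s=0$ and $\nu'=\nu$, the same argument with one sign per step gives a bias of magnitude at least $ch\nu^2$, for every routing.

This proves (a) for bounded $\sigma$. For $\sigma\ge C$, it remains to produce a bias $c\tau\sigma^3$ for every oblivious routing, and a bias $c\sqrt\tau\sigma^2$ for round-robin routing.

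### E.2 The mean force of an oscillating client drift

Let $\Lambda\ge2$ be a universal constant, to be fixed in E.3. Constants in this subsection may depend on it. Put
$$\omega=\sqrt{\Lambda/\tau},\qquad a=h\omega^2=\Lambda/K,\qquad\lambda=e^{-a},\qquad\beta=\frac\sigma{2\omega}.$$
We have $\sigma,\omega\ge1$, and $\beta$ is small because $\tau\sigma^2\le c$.

Let $b$ be a trigonometric polynomial of degree at most two, with mean zero and $|b|\le2$. Take
$$\rho_s'(\theta)=\frac\sigma2\,b(\omega\theta+\varphi_s),\qquad\phi(\theta)=\theta.$$
For now, fix the phases $\varphi_s$ and the routing. Write $y_k=\omega\theta_k$ and $b_k=b(\cdot+\varphi_{s_k})$, and define the mean force $F_k=-\frac\sigma2\mathbb Eb_k(y_k)$. Since $\mathbb E\theta_{k+1}=(1-h)\mathbb E\theta_k+hF_k$ and $\mathbb E\theta_0=0$,
$$\Big|\mathbb E\hat\phi-\frac1T\sum_{k<T}F_k\Big|\le\frac{\max_k|F_k|}{hT}.\tag{10}$$
By linearity, (10) also holds with $\mathbb E\hat\phi$ and $F_k$ replaced by their averages over phases and routings.

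**The confining drift is negligible.** Let $\Theta=\max_k\|\theta_k\|_{L^2}$. From (2), $1\le\Theta\le C\sigma$. Let $\theta_k^+=\theta_k-h(\theta_k+\frac\sigma2b_k(y_k))$, and let $\xi=j\omega$ with $1\le|j|\le6$. Integrating out the Gaussian noise gives
$$\mathbb E[\theta_{k+1}e^{i\xi\theta_{k+1}}]=\lambda^{j^2}\mathbb E[(\theta_k^++2ih\xi)e^{i\xi\theta_k^+}]=\lambda^{j^2}\big(\mathbb E[\theta_ke^{i\xi\theta_k}]+O(a\beta\Theta)\big).$$
At $k=0$, the expectation $\mathbb E[\theta_ke^{i\xi\theta_k}]$ has modulus $|\xi|e^{-\xi^2/2}\le C\beta$. Summing the geometric series yields
$$|\mathbb E[\theta_ke^{i\xi\theta_k}]|\le C\beta\Theta.\tag{11}$$
It follows that $\mathbb E\theta_{k+1}^2\le(1-h)\mathbb E\theta_k^2+Ch(1+\sigma\beta\Theta)$, and so $\Theta\le C(1+\sigma\beta)$.

Next,
$$\mathbb Ee^{ijy_{k+1}}=\lambda^{j^2}\,\mathbb E\big[e^{ijy_k}\,e^{-ija\beta b_k(y_k)}\,e^{-ih\xi\theta_k}\big].$$
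By (11), deleting the last factor changes the expectation by at most
$$C\big(h\omega\beta\Theta+h^2\omega^2\Theta^2\big)\le Ca\mathcal E,\qquad\text{where }\mathcal E=\beta^2(\sigma^{-1}+\beta).$$
Expanding the middle factor to second order also costs $O(a\mathcal E)$.

**Expansion.** Let $H$ be the operator that multiplies $e^{ijy}$ by $\lambda^{j^2}$. Let $\langle\cdot\rangle$ be the average over a period, and put
$$\mathcal D_k=-a\beta\,b_k\partial+\tfrac12a^2\beta^2b_k^2\partial^2.$$
We have shown that, for trigonometric polynomials $g$ of degree at most six,
$$\mathbb Eg(y_{k+1})=\mathbb E[(Hg+\mathcal D_kHg)(y_k)]+O(a\mathcal E\|g'\|_\infty).$$
The derivatives of $H^ng$ decay like $\lambda^n$, and $|\mathbb Ee^{ijy_0}|\le e^{-\omega^2/2}\le C\mathcal E$ for $j\ne0$. Telescoping gives
$$\mathbb Eg(y_k)=\langle g\rangle+\sum_{j<k}\mathbb E[(\mathcal D_jH^{k-j}g)(y_j)]+O(\mathcal E\|g\|_\infty).\tag{12}$$
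In particular, $\mathbb Eg(y_k)=\langle g\rangle+O(\beta\|g\|_\infty)$.

Apply (12) to $b_k$, and again to the resulting terms of order $\beta$. These have degree at most four. In the terms of order $\beta^2$, which have degree at most six, replace expectations by period averages. One integration by parts then gives
$$F_k=\frac\sigma2\Big(a\beta\sum_{j<k}\langle b_j\,\partial H^{k-j}b_k\rangle+a^2\beta^2\,\Pi_k+O(\mathcal E)\Big),\tag{13}$$
where
$$\Pi_k=-\frac12\sum_{j<k}\langle b_j^2\,\partial^2H^{k-j}b_k\rangle+\sum_{i<j<k}\big\langle b_j\,(\partial H^{j-i}b_i)(\partial H^{k-j}b_k)\big\rangle,\qquad a^2|\Pi_k|\le C.$$

### E.3 Every oblivious routing

Take $b(y)=\cos y+\cos2y$. Assign the phases $2\pi s/S$, $s=1,\dots,S$, to the clients by a uniformly random permutation. Then $\sum_s\rho_s'=0$. We average (13) over the permutation and the routing.

The first sum in (13) has mean zero, because $\partial H^n$ is antisymmetric and the phases of two clients are exchangeable.

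Suppose a term of $\Pi_k$ involves more than one client. Then some client appears in exactly one of its three factors. Given the other phases, the mean of $e^{in\varphi}$ for that client has modulus at most $2/(S-2)$ for $n=\pm1,\pm2$. Such terms therefore contribute $O(1/S)$ to the mean of $a^2\Pi_k$.

For terms that involve a single client, direct calculation gives
$$-\tfrac12\langle b^2\,\partial^2H^nb\rangle=\tfrac14\lambda^n+\tfrac12\lambda^{4n},\qquad\langle b\,(\partial H^{n'}b)(\partial H^nb)\rangle=\tfrac14\lambda^{n+n'}\big(2\lambda^{3n}+2\lambda^{3n'}-1\big).\tag{14}$$

**Terms within one visit.** For fixed $k$, the terms within the current visit whose earliest index is $k-p$ sum to
$$w(p)=\lambda^p\Big(\frac12+\sum_{n=1}^{p-1}\lambda^{3n}+\frac12\lambda^{3p}-\frac p4\Big).$$
The bracket is concave in $p$ and positive at $p=1$, so $w$ changes sign only once. With $x=\lambda/(1-\lambda)$ and $x'=\lambda^4/(1-\lambda^4)$, summing (14) gives
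$$\sum_{p\ge1}w(p)=\frac x4+\frac{x'}2+xx'-\frac{x^2}4=\frac\lambda{4(1+\lambda^2)}>0.$$
Hence all partial sums of $w$ are positive. A visit of length $\ell\ge K$ therefore contributes to $\sum_k\Pi_k$ the amount
$$\sum_{n=1}^{\ell-1}\sum_{p\le n}w(p)\ge c_0\,\lambda(1-\lambda)^{-3},$$
where $c_0>0$ does not depend on $\Lambda$. If $a>1/10$, this follows from $w(1)\ge\lambda/4$ and $\ell\ge2$. If $a\le1/10$, it follows from $w(p)\ge p/5$ for $p\le1/(5a)<K$.

**Terms across visits to the same client.** Their indices span more than $K$ steps. By (14) and $K\le\Lambda/(1-\lambda)$, their total over all $k$ is at least
$$-\frac T4\sum_{p>K}p\lambda^p\ge-R\,\Lambda^2e^{-\Lambda}\,\lambda(1-\lambda)^{-3}.$$

**Conclusion.** Fix $\Lambda$ so that $\Lambda^2e^{-\Lambda}\le c_0/4$. There are at least $R/2$ visits on average. So the mean of $T^{-1}\sum_ka^2\Pi_k$ is at least
$$\frac{c_0e^{-\Lambda}}{4\Lambda}-\frac CS.$$
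Take $S$ and $\sigma$ large and $\beta$ small. By (13), the averaged forces then have time average at least $c\sigma\beta^2$, and each has modulus at most $C\sigma\beta^2$. By (10) and $hT\ge C$, the averaged bias is at least $c\sigma\beta^2\ge c'\tau\sigma^3$. Some permutation attains at least this bias. This proves (b) and completes (a).

### E.4 Round-robin routing

Take $b=\cos$ and $\varphi_s=-s\varphi$, where $\varphi=2\pi\lfloor S/3\rfloor/S$. Then $\sum_s\rho_s'=0$ and $\sin\varphi\ge\sqrt3/2$. If steps $j<k$ are $l$ rounds apart, then
$$\langle b_j\,\partial H^{k-j}b_k\rangle=\tfrac12\lambda^{k-j}\sin(l\varphi).$$
Number the rounds from zero. Summing over $j<k$ and over all $k$ in a round $r\ge1$ gives
$$\frac\lambda2\Big(\frac{1-e^{-\Lambda}}{1-\lambda}\Big)^2\sum_{l=1}^re^{-\Lambda(l-1)}\sin(l\varphi)\ge\frac c{a^2},$$
because $\Lambda\ge2$ makes the term $l=1$ dominate. By (13), the forces have time average at least $c\sigma\beta-C\sigma\beta^2$, and each has modulus at most $C\sigma\beta$. By (10), the bias is at least $c\sigma\beta\ge c'\sqrt\tau\,\sigma^2$. Together with the variance bound of E.1, this proves (c). ∎
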